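# The exact inertial bound of the alternating inertial forward-backward-forward algorithm for monotone inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Altıparmak proved weak convergence of a self-adaptive alternating inertial forward-backward-forward algorithm for solvable inclusions $0\in(A+B)x$, with $A$ monotone and Lipschitz continuous and $B$ maximally monotone. The inertial parameters in that theorem satisfy $0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}$, where $\mu\in(0,1)$ is the stepsize parameter. We show that the exact bound is

$$\alpha^*(\mu)=\frac{\sqrt{1+(1-\mu^4)/\rho^2}-\mu^2}{1+\mu^2},\qquad \rho=\frac{1+\mu^2+\sqrt{1+6\mu^2+\mu^4}}{2}.$$

The same algorithm converges weakly whenever $0\le\alpha_n\le\alpha^*(\mu)$, endpoint included. This remains true if Lipschitz continuity is replaced by linear growth and uniform continuity on bounded sets. For every larger constant inertial parameter, the algorithm has a nonconvergent periodic orbit on some strongly monotone Lipschitz problem in $\mathbb R^4$. For Lipschitz operators we also prove linear convergence under an error bound. The results are applied to convex minimization and to an image restoration model.

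**Keywords:** *Monotone inclusion, forward-backward-forward splitting, alternating inertia, exact parameter range, non-Lipschitz operator.*

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem

$$\text{find }x^*\in H\text{ with }0\in(A+B)x^*,\tag{1}$$

where $A:H\to H$ is monotone and $B:H\to2^H$ is maximally monotone. Monotone variational inequalities, composite convex minimization and convex-concave saddle point problems can be written in this form [1].

The forward-backward method [2] may fail for (1) when $A$ is only monotone and $L$-Lipschitz. Tseng [3] obtained weak convergence for $\lambda\in(0,1/L)$ by adding a second forward step:

$$y_n=J_{\lambda B}(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).$$

Inertial versions are due to Boţ and Csetnek [4] and to Boţ, Sedlmayer and Vuong [5]. In [5], Tseng's step is applied, with self-adaptive stepsizes, to the extrapolated point

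$$w_n=x_n+\alpha_n(x_n-x_{n-1}).$$

Without relaxation, the parameter condition of [5] keeps the inertia below $1/3$.

Mu and Peng [6] proposed extrapolating only at every second iteration, which makes the even iterates Fejér monotone. The idea was developed for averaged operators [7], proximal gradient methods [8], variational inequalities [9] and inclusions on Hadamard manifolds [10]. Altıparmak [11] combined it with the self-adaptive Tseng step; this is Algorithm 5 below. The main result there, [11, Theorem 9], gives weak convergence if (1) is solvable, $A$ is Lipschitz, and

$$0\le\alpha_n\le\alpha<\frac{1-\mu}{1+\mu}.$$

We know of no larger published range for this algorithm.

Tseng's method has also been studied without Lipschitz continuity and without a line search. Wang, Liu and Yang [12] analyse a non-inertial self-adaptive version for variational inequalities with a uniformly continuous quasimonotone operator, under a further semicontinuity assumption. Zhang [13] derives residual rates for (1) when $A$ is a sum of Hölder continuous operators, using prescribed stepsizes that depend on the Hölder data.

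The purpose of this paper is to determine how much inertia the algorithm of [11] admits. For $\mu\in(0,1)$, put

$$\rho=\frac{1+\mu^2+\sqrt{1+6\mu^2+\mu^4}}{2},\qquad \alpha^*=\alpha^*(\mu)=\frac{\sqrt{1+(1-\mu^4)/\rho^2}-\mu^2}{1+\mu^2}.\tag{2}$$

We prove that *the condition $0\le\alpha_n\le\alpha$ guarantees weak convergence, for all solvable problems (1) with Lipschitz $A$ and all initial data, if and only if $\alpha\le\alpha^*(\mu)$* (Theorems 11 and 12). In place of Lipschitz continuity, the convergence statement needs only linear growth and uniform continuity on bounded sets, and it allows the stepsizes to tend to zero. Linear growth cannot be replaced by any higher power (Proposition 13).

Table 1 compares the bounds. Its middle row is what one obtains by estimating each iteration separately (Remark 2).

Table 1. Upper bounds for the inertial parameters, rounded.

| $\mu$ | $\to0$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
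|---|---|---|---|---|---|---|
| $(1-\mu)/(1+\mu)$, from [11] | 1 | 0.818 | 0.538 | 0.333 | 0.176 | 0.053 |
| $(1-\mu^2)/(1+\mu^2)$ | 1 | 0.980 | 0.835 | 0.600 | 0.342 | 0.105 |
| exact bound $\alpha^*(\mu)$ | $\sqrt2$ | 1.377 | 1.123 | 0.767 | 0.419 | 0.125 |

Our proof follows the extrapolated points $w_{2n+1}$ instead of the even iterates, and it couples two consecutive steps through the monotonicity of $A+B$. Several tools come from earlier work. Alternating inertia is read as alternating relaxation in [7], and Tseng's step as an inexact proximal step in [14]. Errors caused by adaptive stepsizes are charged to the stepsize decrements in [15], for example. Comparison with exact proximal orbits belongs to the theory of asymptotic equivalence [16]. The construction of worst cases and cycles by interpolating finitely many data follows [17, 18].

Section 2 collects auxiliary facts. Section 3 proves convergence and sharpness, and Sections 4 and 5 contain the applications.

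## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence.

**Definition 1:** A mapping $A:H\to H$ is

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *strongly monotone* if $A-\sigma I$ is monotone for some $\sigma>0$;
3. of *linear growth* if there is $C>0$ with $\|Ax\|\le C(1+\|x\|)$ for all $x$.

**Definition 2:** An operator $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximally monotone* if, in addition, it has no proper monotone extension. Its *resolvent* is $J_{\lambda B}=(I+\lambda B)^{-1}$, $\lambda>0$.

**Lemma 1:** [1] Let $B$ be maximally monotone, and let $A:H\to H$ be monotone and continuous.

1. $J_{\lambda B}$ is single-valued, defined on all of $H$, and nonexpansive.
2. $A+B$ is maximally monotone. In particular, if $b_n\in(A+B)z_n$, $z_n\rightharpoonup z$ and $b_n\to0$, then $0\in(A+B)z$.
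3. If $A$ is strongly monotone, then $A+B$ has exactly one zero.

**Lemma 2:** [19] Let $\emptyset\ne\Omega\subset H$. If $\lim_n\|w_n-p\|$ exists for each $p\in\Omega$ and all weak sequential cluster points of $\{w_n\}$ lie in $\Omega$, then $\{w_n\}$ has a weak limit in $\Omega$.

**Lemma 3:** [1, Lemma 5.31] Suppose that $a_k,b_k,\tau_k\ge0$, $\sum\tau_k<\infty$ and $a_{k+1}\le(1+\tau_k)a_k-b_k$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.

The next lemma is a standard consequence of Kirszbraun's theorem [20], which says that a nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

**Lemma 4:** Let $X\subset\mathbb R^d$ be finite, and let $A_0:X\to\mathbb R^d$ satisfy $\langle A_0x-A_0y,x-y\rangle>0$ for all distinct $x,y\in X$. Then $A_0$ has a strongly monotone Lipschitz extension to $\mathbb R^d$.

**Proof:** Since $X$ is finite, there are $\sigma,\gamma>0$ such that $A_1=A_0-\sigma I$ satisfies $\langle A_1x-A_1y,x-y\rangle\ge\gamma\|A_1x-A_1y\|^2$ on $X$. Then $I-2\gamma A_1$ is nonexpansive on $X$. If $N$ is a nonexpansive extension of it, the map $\sigma I+(I-N)/(2\gamma)$ has the required properties. ∎

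## 3. Main result

We work under the following assumptions.

**Condition 1:** $\Omega:=(A+B)^{-1}(0)\ne\emptyset$.

**Condition 2:** $B:H\to2^H$ is maximally monotone. The mapping $A:H\to H$ is monotone, of linear growth, and uniformly continuous on bounded sets.

Every uniformly continuous map on $H$ has linear growth. Condition 2 therefore covers monotone operators that are Lipschitz, Hölder continuous or merely uniformly continuous. In finite dimensions it covers all continuous monotone operators of linear growth.

**Algorithm 5** (Alternating inertial forward-backward-forward algorithm [11])

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and numbers $\alpha_n\ge0$.

**Iterative steps:** For $n=1,2,\dots$ do the following.

**Step 1:** Set
$$w_n=\begin{cases}x_n,&n\text{ even},\\ x_n+\alpha_n(x_n-x_{n-1}),&n\text{ odd}.\end{cases}$$

**Step 2:** Set $y_n=J_{\lambda_nB}(w_n-\lambda_nAw_n)$.

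**Step 3:** Set $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$ and
$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\},&Aw_n\ne Ay_n,\\ \lambda_n,&\text{otherwise}.\end{cases}$$

**Remark 1:** In [11] the algorithm stops when $w_n=y_n$. In that case $y_n\in\Omega$ and all later iterates equal $y_n$, so we omit the test. The stepsizes are positive and nonincreasing. If $A$ is $L$-Lipschitz, then $\lambda_n\ge\min\{\lambda_1,\mu/L\}$.

We write

$$r_n=w_n-y_n,\quad e_n=\lambda_n(Aw_n-Ay_n),\quad d_n=r_n-e_n,\quad R_n=\max\{\|r_n\|,\|e_n\|/\mu\}.$$

Then $\|d_n\|\le2R_n$. Let $\beta_n=1$ for odd $n$ and $\beta_n=1+\alpha_{n+1}$ for even $n$. Steps 1–3 give

$$x_{n+1}=w_n-d_n=y_n+e_n,\qquad w_{n+1}=w_n-\beta_nd_n,\qquad q_n:=\frac{d_n}{\lambda_n}\in(A+B)y_n.\tag{3}$$

If $\lambda_{n+1}=\lambda_n$, then $R_n=\|r_n\|$. If $\lambda_{n+1}<\lambda_n$, then $\mu\|r_n\|=\lambda_{n+1}\|Aw_n-Ay_n\|$ and $\mu R_n=\lambda_n\|Aw_n-Ay_n\|$. In both cases

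$$R_n^2-\|r_n\|^2=\mu^{-2}(\lambda_n^2-\lambda_{n+1}^2)\|Aw_n-Ay_n\|^2.\tag{4}$$

The function $K(a)=a^2-1+\mu^2(1+a)^2$ is strictly increasing on $[0,\infty)$. The constants in (2) satisfy

$$\rho^2=(1+\mu^2)\rho+\mu^2,\qquad K(\alpha^*)=\frac{1-\mu^2}{\rho^2},\qquad \rho>1+\mu^2,\qquad \frac{1-\mu^2}{1+\mu^2}<\alpha^*<\sqrt2.\tag{5}$$

The first two lemmas concern vectors $r,e,s,v\in H$ and a number $\theta\in[0,1]$. Later these will be $r_n,e_n,r_{n+1},e_{n+1}$ and $\lambda_{n+1}/\lambda_n$. Define

$$R=\max\{\|r\|,\|e\|/\mu\},\qquad S=\max\{\|s\|,\|v\|/\mu\},\qquad E=(R^2-\|r\|^2)+(S^2-\|s\|^2),$$

$$Z=\langle s-v-\theta(r-e),\,e-s\rangle,$$

$$F_a=\|e\|^2-\|r\|^2+(1+a)^2\|s-v\|^2-2(1+a)\langle s,s-v\rangle.$$

**Lemma 6:** Suppose that

$$\langle r,e\rangle\ge0,\qquad\langle s,v\rangle\ge0,\qquad Z\ge0,\tag{6}$$

and let $0\le a\le\alpha^*$. Then $F_a\le3E$. If moreover $E=0$, $R+S>0$ and $F_a\ge0$, then

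$$\theta=1,\quad Z=0,\quad s=\rho r,\quad v=-\rho e,\quad\langle r,e\rangle=0,\quad e\ne0.\tag{7}$$

**Proof:** Put

$$c=\frac{2(1-\mu^2)}{\rho^2+\mu^2},\qquad\nu=\frac{c(1+\mu^2)}{2\rho}.$$

By (5),

$$0<c<\frac{2(1-\mu^2)}{(1+\mu^2)^2}<\min\{2,\ \alpha^*(1+\alpha^*)\}.$$

Since $\rho^2-\mu^2=(1+\mu^2)\rho$, we also have

$$c-K(\alpha^*)=\frac{(1-\mu^2)(\rho^2-\mu^2)}{\rho^2(\rho^2+\mu^2)}=\nu,\qquad 1-(1+c)\mu^2=\frac{(1-\mu^2)(\rho^2-\mu^2)}{\rho^2+\mu^2}=\nu\rho^2.\tag{8}$$

Expanding the inner products gives

$$\begin{aligned}F_{\alpha^*}+cZ={}&-\|r\|^2+(1+c\theta)\|e\|^2+\big((\alpha^*)^2-1-c\big)\|s\|^2+(1+\alpha^*)^2\|v\|^2\\&+c\big[\theta\langle r,s\rangle+(1-\theta)\langle e,s\rangle-\langle e,v\rangle\big]\\&-c\theta\langle r,e\rangle-\big(2\alpha^*(1+\alpha^*)-c\big)\langle s,v\rangle.\end{aligned}\tag{9}$$

Both terms in the last line are nonpositive. For the others we use

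$$\begin{gathered}(1+c\theta)\|e\|^2\le(1+c)\mu^2R^2,\qquad\|v\|^2\le\mu^2S^2,\\ \theta\langle r,s\rangle+(1-\theta)\langle e,s\rangle\le RS,\qquad-\langle e,v\rangle\le\mu^2RS.\end{gathered}\tag{10}$$

Replacing $\|r\|^2$ and $\|s\|^2$ in (9) by $R^2$ and $S^2$ costs at most $3E$, because $1+c<3$. Hence, by (8),

$$\begin{aligned}F_{\alpha^*}+cZ&\le3E-\big(1-(1+c)\mu^2\big)R^2-\big(c-K(\alpha^*)\big)S^2+c(1+\mu^2)RS\\&=3E-\nu(S-\rho R)^2.\end{aligned}\tag{11}$$

The function $a\mapsto F_a$ is convex, and $F_{-1}=\|e\|^2-\|r\|^2\le E-(1-\mu^2)R^2$. With $t=(1+a)/(1+\alpha^*)\in(0,1]$ we obtain

$$F_a\le(1-t)F_{-1}+tF_{\alpha^*}\le3E-(1-t)(1-\mu^2)R^2-t\nu(S-\rho R)^2-tcZ.$$

This proves $F_a\le3E$.

Under the additional assumptions, the last display forces $S=\rho R>0$, $t=1$ and $Z=0$. Thus (11) is an equality. All inequalities in (10) are then equalities, and both terms in the last line of (9) vanish. The first equality in (10) gives $\theta=1$ and $\|e\|=\mu R>0$, so $\langle r,e\rangle=0$. The remaining ones give $\|v\|=\mu S$, $\langle r,s\rangle=\|r\|\|s\|$ and $\langle e,v\rangle=-\|e\|\|v\|$. Therefore $s=\rho r$ and $v=-\rho e$. ∎

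The configuration (7) is incompatible with the separate monotonicity of $A$ and $B$. The next lemma makes this quantitative, and it is what allows us to reach the endpoint $\alpha^*$.

**Lemma 7:** For each $\ell>0$ there is $\delta=\delta(\mu,\ell)\in(0,1]$ with the following property. Suppose that (6) holds and that some $h\in H$ with $\|h\|\le\ell(R+S)$ satisfies

$$0\le\theta\langle h,e-s\rangle\le Z,\qquad\langle e-h,\,r-e+s\rangle\ge0,\qquad\langle v+\theta h,\,e\rangle\ge0.\tag{12}$$

Then $F_a\le E/\delta-\delta(R+S)^2$ for all $a\in[0,\alpha^*+\delta]$.

**Proof:** Otherwise there is a counterexample for $\delta=1/k$, for every $k\ge1$. In each of them $R+S>0$, and by homogeneity we may assume $R+S=1$. Only inner products of the five vectors $r,e,s,v,h$ occur, so we may also assume that they lie in $\mathbb R^5$.

All the data, including $a$ and $\theta$, are bounded, and we pass to a convergent subsequence. The values $F_a$ are bounded and satisfy $F_a>kE-1/k$. Hence the limit satisfies (6), (12), $R+S=1$, $0\le a\le\alpha^*$, $E=0$ and $F_a\ge0$. By Lemma 6 it satisfies (7).

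The first relation in (12) now gives $\langle h,e\rangle=\rho\langle h,r\rangle$. The other two become

$$-\|e\|^2-\langle h,r\rangle\ge0,\qquad\rho\big(\langle h,r\rangle-\|e\|^2\big)\ge0.$$

Together they imply $e=0$, which contradicts (7). ∎

We return to the algorithm. For odd $n$, set

$$T_n=R_n+R_{n+1},\qquad E_n=(R_n^2-\|r_n\|^2)+(R_{n+1}^2-\|r_{n+1}\|^2),\qquad h_n=\lambda_n(Ay_{n+1}-Ay_n).$$

For $\ell>0$, let $\mathcal G_\ell$ be the set of odd $n$ with $\|h_n\|\le\ell T_n$.

**Lemma 8:** Assume Conditions 1 and 2. Let $p\in\Omega$ and let $n$ be odd.

1. If $\alpha_{n+2}\le\alpha^*$, then $\|w_{n+2}-p\|^2\le\|w_n-p\|^2+3E_n$.
2. If $n\in\mathcal G_\ell$ and $\alpha_{n+2}\le\alpha^*+\delta$, where $\delta=\delta(\mu,\ell)$, then $\|w_{n+2}-p\|^2\le\|w_n-p\|^2+E_n/\delta-\delta T_n^2$.

**Proof:** By (3) and the monotonicity of $A+B$, we have $\langle d_k,y_k-p\rangle\ge0$ for every $k$. Therefore

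$$\|w_{k+1}-p\|^2\le\|w_k-p\|^2-2\beta_k\langle d_k,r_k\rangle+\beta_k^2\|d_k\|^2.$$

Take $(r,e,s,v,h)=(r_n,e_n,r_{n+1},e_{n+1},h_n)$ and $\theta=\lambda_{n+1}/\lambda_n$. Add the inequalities for $k=n$ and $k=n+1$, and use $\|d_n\|^2-2\langle d_n,r_n\rangle=\|e\|^2-\|r\|^2$. This yields

$$\|w_{n+2}-p\|^2\le\|w_n-p\|^2+F_{\alpha_{n+2}}.$$

In view of Lemmas 6 and 7, it remains to verify (6) and (12).

The monotonicity of $A$ gives $\langle r,e\rangle\ge0$ and $\langle s,v\rangle\ge0$. Since $n$ is odd, $w_{n+1}=x_{n+1}$, and so

$$w_{n+1}-y_n=e,\qquad y_{n+1}-y_n=e-s,\qquad w_n-y_{n+1}=r-e+s.$$

Because $q_k-Ay_k\in By_k$, the monotonicity of $B$ and then that of $A$ give

$$Z=\lambda_{n+1}\langle q_{n+1}-q_n,\,y_{n+1}-y_n\rangle\ge\theta\langle h,e-s\rangle\ge0.$$

Finally, $e-h=\lambda_n(Aw_n-Ay_{n+1})$ and $v+\theta h=\lambda_{n+1}(Aw_{n+1}-Ay_n)$. The last two inequalities in (12) thus follow from the monotonicity of $A$. ∎

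**Lemma 9:** Assume Conditions 1 and 2, and let $0\le\alpha_n\le\alpha^*$ for all $n$. Then $\lim_n\|w_n-p\|$ exists for each $p\in\Omega$, $R_n\to0$, and $\sum_{n\in\mathcal G_\ell}T_n^2<\infty$ for each $\ell>0$.

**Proof:** Fix $p\in\Omega$. The letter $C$ denotes constants independent of $n$. Since $p=J_{\lambda_nB}(p-\lambda_nAp)$, we have

$$\|y_n-p\|\le\|w_n-p\|+\lambda_1\|Aw_n-Ap\|.$$

Linear growth, (3) and $\beta_n<3$ then give

$$\|Aw_n\|+\|y_n-p\|+\|Ay_n\|+R_n+\|w_{n+1}-p\|\le C(1+\|w_n-p\|)\quad\text{for all }n.\tag{13}$$

Put $a_n=1+\|w_n-p\|^2$. Applying (4) and (13) at $n$ and $n+1$ shows that $E_n\le C(\lambda_n^2-\lambda_{n+2}^2)a_n$.

Fix $\ell>0$. By Lemma 8 there is a constant $C_\ell$ such that, for all odd $n$,

$$a_{n+2}\le\big(1+C_\ell(\lambda_n^2-\lambda_{n+2}^2)\big)a_n-\delta(\mu,\ell)\,T_n^2\,\mathbf 1_{\mathcal G_\ell}(n).$$

The numbers $\lambda_n^2-\lambda_{n+2}^2$ are nonnegative and summable. By Lemma 3, $\{a_{2k+1}\}$ converges and $\sum_{n\in\mathcal G_\ell}T_n^2<\infty$.

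It now follows from (13) that $\{w_n\}$, $\{y_n\}$ and $\{Ay_n\}$ are bounded. Choose $h_0>0$ with $\|h_n\|\le h_0$ for all odd $n$, and let $\eta>0$. Every odd $n$ with $T_n\ge\eta$ belongs to $\mathcal G_{h_0/\eta}$, so there are only finitely many such $n$. Hence $R_n\to0$. In particular $w_{n+1}-w_n\to0$, and the whole sequence $\{\|w_n-p\|\}$ converges. ∎

**Lemma 10:** Under the assumptions of Lemma 9, every weak sequential cluster point of $\{w_n\}$ lies in $\Omega$.

**Proof:** Write $M=A+B$. By Lemma 1, it suffices to find, for all large $n$, points $\bar z_n$ and $\bar b_n\in M\bar z_n$ with

$$w_n-\bar z_n\to0,\qquad\bar b_n\to0.\tag{14}$$

If $\lim\lambda_n>0$, Lemma 9 shows that $(\bar z_n,\bar b_n)=(y_n,q_n)$ will do. Assume from now on that $\lambda_n\to0$.

*Step 1: indices with small residual.* Let $\mathcal J$ consist of all $n$ with $\lambda_{n+1}<\lambda_n$ and all odd $n\notin\mathcal G_1$. This set is infinite. For indices of the first kind,

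$$\|q_n\|\le\frac{2R_n}{\lambda_n}=\frac2\mu\|Aw_n-Ay_n\|.$$

For indices of the second kind,

$$\|q_n\|\le\frac{2T_n}{\lambda_n}<2\|Ay_{n+1}-Ay_n\|.$$

The sequences $\{w_n\}$ and $\{y_n\}$ are bounded, $w_n-y_n\to0$ and $y_{n+1}-y_n\to0$. Uniform continuity on bounded sets therefore gives $q_n\to0$ along $\mathcal J$.

*Step 2: comparison with a proximal orbit.* Fix $n\ge\min\mathcal J$, and let $j=j(n)$ be the largest element of $\mathcal J$ not exceeding $n$. Put $t_k=\beta_k\lambda_k$, $z_j=y_j$, $b_j=q_j$, and

$$z_{k+1}=J_{t_kM}z_k,\qquad b_{k+1}=\frac{z_k-z_{k+1}}{t_k}\qquad(j\le k<n).$$

Then $b_k\in Mz_k$ for $j\le k\le n$. Monotonicity gives $\langle b_k-b_{k+1},b_{k+1}\rangle\ge0$, so $\|b_{k+1}\|\le\|b_k\|$. Thus $\|b_n\|\le\|q_j\|$.

Let $\Delta=t_k(q_k-b_{k+1})$. By (3), $w_k-z_k=w_{k+1}-z_{k+1}+\Delta$, and by monotonicity $\langle\Delta,y_k-z_{k+1}\rangle\ge0$. Hence

$$\begin{aligned}\|w_k-z_k\|^2&\ge\|w_{k+1}-z_{k+1}\|^2+2\langle\Delta,w_{k+1}-y_k\rangle+\|\Delta\|^2\\&\ge\|w_{k+1}-z_{k+1}\|^2-\|w_{k+1}-y_k\|^2.\end{aligned}$$

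We have $\|w_{k+1}-y_k\|=\|r_k-\beta_kd_k\|\le7R_k$ and $\|w_j-z_j\|\le R_j$. Also, by the choice of $j$, every odd index in $(j,n]$ lies in $\mathcal G_1$. Summing over $k$ gives

$$\|w_n-z_n\|^2\le50\sum_{k=j}^nR_k^2\le50\Big(R_j^2+R_{j+1}^2+\sum_{k\in\mathcal G_1,\ k>j}T_k^2\Big).$$

Let $(\bar z_n,\bar b_n)$ be the final pair $(z_n,b_n)$ of this construction. Since $j(n)\to\infty$, Lemma 9 and Step 1 give (14). ∎

**Theorem 11:** Assume Conditions 1 and 2, and let $0\le\alpha_n\le\alpha^*(\mu)$ for all $n$. Then, for any $x_0,x_1\in H$ and $\lambda_1>0$, the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 5 converge weakly to the same point of $\Omega$.

**Proof:** Lemmas 9, 10 and 2 show that $w_n\rightharpoonup x^*$ for some $x^*\in\Omega$. Moreover, $\|y_n-w_n\|\le R_n\to0$ and $\|x_{n+1}-w_n\|\le2R_n\to0$. ∎

We next show that $\alpha^*(\mu)$ cannot be increased for any $\mu$. Although monotone operators cannot realize (7) exactly, two additional dimensions allow them to come arbitrarily close to it.

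**Theorem 12:** Let $\mu\in(0,1)$ and $\alpha>\alpha^*(\mu)$. There exist a strongly monotone Lipschitz map $A:\mathbb R^4\to\mathbb R^4$, a two-dimensional subspace $V$ with normal cone operator $B=N_V$, and points $x_0=x_1$ with the following property. Problem (1) has a unique solution, but for Algorithm 5 with $\lambda_1=1$ and $\alpha_n\equiv\alpha$, the sequence $\{x_{2n}\}_{n\ge1}$ is periodic and nonconstant.

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Put $\beta=1+\alpha$. Thus $\beta_n=1$ for odd $n$ and $\beta_n=\beta$ for even $n$.

*Step 1: an expanding pair of steps.* Let $U=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0,\ |\zeta|<\mu\}$. For $\operatorname{Re}\kappa\ge0$ and $\zeta_1,\zeta_2\in\overline U$, define

$$\sigma_j=\kappa+\frac1{1-\zeta_j}\quad(j=1,2),\qquad\Phi=\Big(1-\frac1{\sigma_1}\Big)\Big(1-\frac\beta{\sigma_2}\Big).$$

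Since $\operatorname{Re}\sigma_j>0$, the function $\Phi$ is well defined and continuous.

Consider the values $\kappa=i\mu/(\rho-1)$, $\zeta_1=i\mu$, $\zeta_2=-i\mu$. Put $d=1-i\mu$, $d'=\rho(1+i\mu)$ and $w=\sigma_1d=\kappa d+1$. By (5), $\rho(\rho-1)=\mu^2(\rho+1)$, and hence $\kappa(d'-d)=i\mu-\rho$. It follows that

$$w-d=\kappa d'+\rho=\sigma_2d',\qquad\Phi w=w-d-\beta d'.$$

Here $\operatorname{Re}\sigma_1=\operatorname{Re}\sigma_2=1/(1+\mu^2)$. Therefore

$$\begin{aligned}|\Phi w|^2-|w|^2&=(1-2\operatorname{Re}\sigma_1)|d|^2+(\beta^2-2\beta\operatorname{Re}\sigma_2)|d'|^2\\&=\rho^2K(\alpha)-(1-\mu^2),\end{aligned}$$

which is positive by (5). So $|\Phi|>1$. By continuity, $|\Phi|>1$ also holds for some $\zeta_1,\zeta_2\in U$ and some $\kappa$ with $\operatorname{Re}\kappa>0$.

*Step 2: a planar cycle.* Fix these $\zeta_1,\zeta_2$. The function $\kappa\mapsto\Phi$ is holomorphic in the open right half-plane. For large real $\kappa$ we have $\Phi=1-(1+\beta)/\kappa+O(\kappa^{-2})$, so $|\Phi|<1$. The image of the half-plane is thus open and connected, and it has points on both sides of the unit circle. It therefore contains an arc of that circle. Choose $\kappa$ with $\operatorname{Re}\kappa>0$ such that $\Phi=\omega$ is a root of unity of order $m\ge2$.

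We may also assume that

$$|(1-\omega)\sigma_1-1|\ne\beta.\tag{15}$$

Indeed, equality confines $\sigma_1$ to a circle. In that case, keep $\kappa$ and $\omega$ fixed, move $\sigma_1$ slightly off the circle, and solve $\Phi=\omega$ for $\sigma_2$. The numbers $\zeta_j=1-1/(\sigma_j-\kappa)$ vary continuously and stay in the open set $U$.

Define

$$\hat w_1=\sigma_1,\quad\hat d_1=1,\quad\hat w_2=\sigma_1-1,\quad\hat d_2=\hat w_2/\sigma_2,$$

$$\hat w_{n+2}=\omega\hat w_n,\qquad\hat d_{n+2}=\omega\hat d_n,\qquad\hat y_n=\kappa\hat d_n.$$

These sequences have period $2m$, and $\hat w_{n+1}=\hat w_n-\beta_n\hat d_n$ because $\Phi=\omega$. We have $\hat d_2\ne0$ since $\Phi\neq0$. Also $\beta\hat d_2=(1-\omega)\sigma_1-1$, so $|\hat d_2|\ne|\hat d_1|$ by (15). Hence $\hat d_1,\dots,\hat d_{2m}$ are nonzero and pairwise distinct.

Let $\hat r_n=\hat w_n-\hat y_n$ and $\hat e_n=\hat r_n-\hat d_n$. If $j\in\{1,2\}$ has the parity of $n$, then $\hat r_n=\hat d_n/(1-\zeta_j)$ and $\hat e_n=\zeta_j\hat r_n$. Consequently

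$$\langle\hat e_n,\hat r_n\rangle>0,\qquad|\hat e_n|<\mu|\hat r_n|.\tag{16}$$

*Step 3: lifting to $\mathbb C^2=\mathbb R^4$.* Put $u_n=\exp(\pi in/m)$. For $\varepsilon>0$, define the $2m$-periodic sequences

$$w_n=(\hat w_n,\varepsilon u_n),\quad y_n=(\hat y_n,0),\quad d_n=\frac{w_n-w_{n+1}}{\beta_n},\quad r_n=w_n-y_n,\quad e_n=r_n-d_n.$$

As $\varepsilon\to0$, we have $r_n\to(\hat r_n,0)$ and $e_n\to(\hat e_n,0)$. By (16) and periodicity, we can fix $\varepsilon>0$ such that

$$\langle e_n,r_n\rangle>0,\qquad\|e_n\|<\mu\|r_n\|\qquad\text{for all }n.\tag{17}$$

The $4m$ points $w_n,y_n$ with $1\le n\le2m$ are pairwise distinct. For $\Lambda>0$, define on them

$$A_0y_n=(\hat d_n,\Lambda u_n),\qquad A_0w_n=A_0y_n+e_n.$$

By (17), $\langle A_0w_n-A_0y_n,w_n-y_n\rangle>0$. For distinct $j,k\in\{1,\dots,2m\}$,

$$\begin{aligned}\langle A_0y_j-A_0y_k,\,y_j-y_k\rangle&=(\operatorname{Re}\kappa)\,|\hat d_j-\hat d_k|^2,\\ \langle A_0w_j-A_0y_k,\,w_j-y_k\rangle&=\tfrac12\Lambda\varepsilon|u_j-u_k|^2+c_{jk},\\ \langle A_0w_j-A_0w_k,\,w_j-w_k\rangle&=\Lambda\varepsilon|u_j-u_k|^2+c'_{jk},\end{aligned}$$

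where $c_{jk}$ and $c'_{jk}$ do not depend on $\Lambda$. For large $\Lambda$ all these numbers are positive. Lemma 4 then extends $A_0$ to a strongly monotone Lipschitz map $A$.

Let $V=\mathbb C\times\{0\}$ and $B=N_V$, so that $J_B$ is the orthogonal projection onto $V$. By Lemma 1, problem (1) has a unique solution.

*Step 4: the algorithm follows the cycle.* Start from $x_0=x_1=w_1$ and $\lambda_1=1$. Suppose that at iteration $n$ the algorithm has extrapolated point $w_n$ and stepsize $1$, as it does for $n=1$.

The first component of $Aw_n$ is $\hat d_n+\hat e_n=\hat w_n-\hat y_n$. Hence $J_B(w_n-Aw_n)=y_n$, and $x_{n+1}=y_n+e_n=w_n-d_n$. The next extrapolated point is $w_n-\beta_nd_n=w_{n+1}$. By (17), the next stepsize is again $1$.

By induction, $x_{2n}=w_{2n}$ for all $n\ge1$. This sequence has period $m$, and it is nonconstant because $m\ge2$. ∎

The growth exponent in Condition 2 is also optimal.

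**Proposition 13:** Let $\gamma>0$, $H=\mathbb R$ and $B=0$. Let $Ax=x^{1+\gamma}$ for $x\ge0$ and $Ax=x$ for $x<0$. Then $A$ is monotone and Lipschitz on bounded sets, and $\Omega=\{0\}$. Nevertheless, for any $\mu\in(0,1)$ and any $\alpha_n\ge0$, the iterates of Algorithm 5 are unbounded if $\lambda_1=1$ and $x_0=x_1$ is large enough.

**Proof:** Only the last assertion needs proof. Choose $\eta_0\ge2$ with $(1+\eta_0/2)^\gamma\ge4/\mu^2$. Suppose that $w_n>0$ and $\eta_n:=\lambda_n^2w_n^\gamma\ge\eta_0$. This holds for $n=1$ if $x_1$ is large.

Put $t=\lambda_nw_n^\gamma=\eta_n/\lambda_n\ge2$. Then $y_n=-(t-1)w_n<0$ and $d_n=\lambda_nAy_n=\lambda_ny_n$. By (3),

$$w_{n+1}=\big(1+\beta_n\lambda_n(t-1)\big)w_n\ge(1+\eta_n/2)w_n\ge2w_n.$$

Moreover, $|w_n-y_n|=tw_n$ and $|Aw_n-Ay_n|=tw_n/\lambda_n+(t-1)w_n\le2tw_n/\lambda_n$. Thus $\lambda_{n+1}\ge\mu\lambda_n/2$, and

$$\eta_{n+1}\ge\frac{\mu^2}4(1+\eta_n/2)^\gamma\eta_n\ge\eta_n.$$

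By induction, $x_{2n}=w_{2n}\to\infty$. ∎

For Lipschitz operators, Lemma 7 also yields rates and a margin above $\alpha^*$ that depends on $\lambda_1L$.

**Theorem 14:** Assume Conditions 1 and 2, let $A$ be $L$-Lipschitz with $L>0$, and put $\delta=\delta(\mu,\lambda_1L)$. If $0\le\alpha_n\le\alpha^*+\delta$ for all $n$, then $x_n\rightharpoonup x^*\in\Omega$ and

$$\min_{1\le k\le n}\operatorname{dist}\big(0,(A+B)y_k\big)=o(n^{-1/2}).$$

Suppose in addition that there are $\chi,\eta>0$ such that

$$\operatorname{dist}(y,\Omega)\le\chi\|q\|\quad\text{whenever }q\in(A+B)y\text{ and }\|q\|\le\eta,\tag{18}$$

as is the case when $A$ is strongly monotone. Then $x_n\to x^*$ R-linearly, that is, $\|x_n-x^*\|\le C\tau^n$ for some $C>0$ and $\tau\in(0,1)$.

**Proof:** For odd $n$ we have $\|h_n\|\le\lambda_1L\|e_n-r_{n+1}\|\le\lambda_1LT_n$, so $n\in\mathcal G_{\lambda_1L}$. By (4),

$$E_n\le\mu^{-2}L^2(\lambda_n^2-\lambda_{n+2}^2)T_n^2,$$

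and the factor in front of $T_n^2$ tends to zero. Lemma 8 therefore gives an index $n_0$ such that

$$\|w_{n+2}-p\|^2\le\|w_n-p\|^2-\tfrac\delta2T_n^2\qquad(p\in\Omega,\ n\ge n_0\text{ odd}).\tag{19}$$

Hence $\sum R_n^2<\infty$, and $\lim_n\|w_n-p\|$ exists for every $p\in\Omega$. Since $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}$, also $\sum\|q_n\|^2<\infty$. Weak convergence follows from (3) and Lemmas 1 and 2. The residual estimate follows from

$$\frac n2\min_{k\le n}\|q_k\|^2\le\sum_{k>n/2}\|q_k\|^2\to0.$$

Now assume (18). Put $D_n=\operatorname{dist}(w_n,\Omega)$ and $C_1=1+2\chi/\underline\lambda$. For large odd $n$ we have $D_n\le\|r_n\|+\chi\|q_n\|\le C_1T_n$. Taking the infimum over $p$ in (19) gives

$$D_{n+2}^2\le D_n^2-\tfrac\delta2T_n^2\le\Big(1-\frac{\delta}{2C_1^2}\Big)D_n^2.$$

So $D_n$ decays geometrically along the odd indices, and so does $T_n\le\sqrt{2/\delta}\,D_n$. By (3), $\|w_{n+1}-w_n\|$ and $\|x_{n+1}-w_n\|$ decay geometrically. This proves R-linear convergence. ∎

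**Remark 2:** When $\|v\|\le\mu\|s\|$, $\langle s,v\rangle\ge0$ and $a\ge0$, the part of $F_a$ involving $s$ and $v$ is at most $K(a)\|s\|^2$, and this bound can be attained. Requiring this part alone to be nonpositive gives $a\le(1-\mu^2)/(1+\mu^2)$, the middle row of Table 1. Above that value a single step may move away from a solution, and Lemma 6 offsets the loss by the gain of the preceding step.

**Remark 3:** The bound $\alpha^*(\mu)$ is exact among conditions that involve only $\mu$, which is the relevant setting for a self-adaptive method with unknown $L$. By Theorem 14, the Lipschitz constants in Theorem 12 must tend to infinity as $\alpha\downarrow\alpha^*(\mu)$.

## 4. Application to convex minimization problem

Consider

$$\min_{x\in H}\{f(x)+g(x)\},\tag{20}$$

where $f:H\to\mathbb R$ is convex and Fréchet differentiable, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The operator $\nabla f$ is monotone, $\partial g$ is maximally monotone, and the solutions of (20) are the zeros of $\nabla f+\partial g$ [1]. For $A=\nabla f$ and $B=\partial g$, the updates in Algorithm 5 read

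$$y_n=\operatorname{prox}_{\lambda_ng}\big(w_n-\lambda_n\nabla f(w_n)\big),\qquad x_{n+1}=y_n-\lambda_n\big(\nabla f(y_n)-\nabla f(w_n)\big),\tag{21}$$

with $w_n$ and $\lambda_n$ as before. Theorem 11 immediately gives the following extension of [11, Theorem 11].

**Theorem 15:** Suppose that (20) has a solution and that $\nabla f$ has linear growth and is uniformly continuous on bounded sets. If $0\le\alpha_n\le\alpha^*(\mu)$, then the sequence $\{x_n\}$ given by (21) converges weakly to a solution of (20).

## 5. Application to image restoration problem

Let $b\in\mathbb R^m$ be a noisy observation of $Qx$, where $x\in\mathbb R^d$ is an image and $Q$ is a blurring matrix. For $\sigma>0$ and $1<\gamma\le2$, consider

$$\min_{x\in\mathbb R^d}\Big\{\frac1\gamma\|Qx-b\|_\gamma^\gamma+\sigma\|x\|_1\Big\}.\tag{22}$$

The model in [11] is the case $\gamma=2$. Smaller exponents give less weight to outliers, but the gradient of the data term is then in general not Lipschitz.

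**Corollary 16:** Apply (21) with $f(x)=\frac1\gamma\|Qx-b\|_\gamma^\gamma$, $g=\sigma\|\cdot\|_1$ and $0\le\alpha_n\le\alpha^*(\mu)$. Then $\{x_n\}$ converges to a solution of (22). If $\gamma=2$, the convergence is R-linear for every matrix $Q$.

**Proof:** The objective is continuous and coercive, so a solution exists. We have $\nabla f(x)=Q^T\varphi(Qx-b)$, where $\varphi(t)=\operatorname{sign}(t)|t|^{\gamma-1}$ acts componentwise. Since $\varphi$ is continuous and $|\varphi(t)|\le1+|t|$, Theorem 15 applies.

For $\gamma=2$, the map $\nabla f$ is affine, and the graph of $\Gamma=(\nabla f+\partial g)^{-1}$ is a finite union of polyhedra. Robinson's theorem [21] states that for such a mapping there are $\chi,\eta>0$ with $\operatorname{dist}(y,\Gamma(0))\le\chi\|q\|$ whenever $y\in\Gamma(q)$ and $\|q\|\le\eta$. This is (18), so Theorem 14 applies. ∎

## 6. Conclusion

For every $\mu\in(0,1)$, the number $\alpha^*(\mu)$ is the largest inertial bound under which the self-adaptive alternating inertial forward-backward-forward algorithm converges weakly on all solvable monotone inclusions with a Lipschitz forward operator. The same closed range is valid for forward operators of linear growth that are uniformly continuous on bounded sets. Above the bound the algorithm can cycle, even under strong monotonicity and Lipschitz continuity.

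These results concern convergence guarantees; they do not say which admissible inertia is fastest in practice. We have not determined the exact bound for the narrower classes of gradient operators or of problems with a prescribed value of $\lambda_1L$.
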